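# Exact Sample Complexity of the Topology of Neuron Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological Trojan detectors describe a neural network by the persistence diagrams of its neuron correlations. These diagrams are estimated from finitely many inputs. The convergence theorem of Zheng et al. asks for $16R^6r^{-4}\varepsilon^{-2}\log(Nm^2/\delta)$ inputs per model to reach bottleneck error $\varepsilon$, with confidence $1-\delta$, on $N$ models with $m$ neurons.

We replace $16R^6/r^4$ by $(2+o(1))R/r$. We then prove that for 1D diagrams no estimator can improve this, even in the leading constant, provided $\log m=\varepsilon^{-o(1)}$. For 0D diagrams we find the exact asymptotic sample complexity without that proviso. For fixed $N$ and $\delta$, it is strictly smaller.

## 1 Introduction

A Trojaned network classifies ordinary inputs correctly but obeys a trigger planted during training. Zheng, Zhang, Wagner, Goswami and Chen [1] detect such networks from the 0D and 1D persistence diagrams of the correlations between neurons. A defender usually has few inputs from which to estimate these correlations.

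The general guarantee in [1] is its Theorem 2. Consider $N$ models with at most $m$ neurons each. Let $R$ bound the correlation kernel, and let $r$ be a lower bound on the second moment of each neuron. The theorem states that

$$\frac{16R^6}{r^4\varepsilon^2}\log\frac{Nm^2}{\delta}$$

inputs per model give bottleneck error at most $\varepsilon$ with probability $1-\delta$. It comes with no lower bound. **How many inputs does the diagram actually need?**

Two things make lower bounds difficult. A diagram forgets which neurons produced each dot, so it may be easier to estimate than the matrix. Also, a correlation matrix is positive semidefinite, so its entries cannot all be perturbed independently by $\varepsilon$ once $m\gg\varepsilon^{-2}$.

Put $\kappa=R/r$. For fixed $N$ and $\delta$, we show that the optimal sample sizes are asymptotically

$$4\,\frac{\kappa\log m}{\varepsilon^2}\quad\text{in 1D},\qquad\qquad \Big(\frac32+\sqrt2\Big)\frac{\kappa\log m}{\varepsilon^2}\quad\text{in 0D}.$$

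Our theorems also give the exact dependence on $N$ and $\delta$. The main work is the 1D lower bound, which shows that **the plug-in diagram of [1] is asymptotically optimal among all estimators.** This bound assumes $\log m=\varepsilon^{-o(1)}$, which includes every width polynomial in $1/\varepsilon$. For larger widths we determine the 1D sample complexity only up to a factor of $1.38$.

### 1.1 Related Work

**Topology of neuron correlations.** Correlation diagrams have also been used to predict generalization [2, 3]. In [3], subsampling the inputs is justified by the law of large numbers. The closest finite-sample result we know is that of [1]. Like the confidence intervals of Santos et al. [4], it applies Hoeffding's inequality to each moment separately. Using Bernstein's inequality instead is routine, and gives the order $\kappa$ with a suboptimal constant. Our contribution is the exact constants and the matching lower bounds.

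**Minimax estimation of diagrams.** Minimax rates have been studied for sampled metric spaces [5] and for noisy signals [6]. Bubenik et al. [7] find a sharp sup-norm constant in regression, which passes to diagrams as an upper bound. These models differ from ours, where the vertices are fixed and every sample affects every edge. Our 0D threshold has the form familiar from exact variable selection [8]. Recentring a lopsided error is a known device in the estimation of a maximum, cf. [9].

**Combinatorial tools.** The 1D construction borrows Shannon's switching circuit for parity [10] and the Behrend–Ruzsa–Szemerédi packing of triangles [11, 12]. It also uses the Reed–Solomon construction of Karthik and Manurangsi [13], which realizes dense bipartite graphs by distances and builds on locally dense codes [14].

**Outline.** Sec. 2 defines the problem. Sec. 3 introduces the tools and the hard distributions. Sec. 4 states the results, and Sec. 5 applies them to the detector. The proofs are in the Appendix.

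## 2 Problem: Estimating Correlation Diagrams

A model has activations $v_1,v_2,\dots$, which are functions of a random input. For a symmetric kernel $\psi$, let

$$M_{ij}=\frac{\mathbb E\,\psi(v_i,v_j)}{\sqrt{\mathbb E\,\psi(v_i,v_i)\;\mathbb E\,\psi(v_j,v_j)}}.$$

Replacing expectations by averages over $n$ i.i.d. inputs gives $\widehat M$. We assume

$$0\le\psi(v_i,v_i)\le R,\qquad \mathbb E\,\psi(v_i,v_i)\ge r>0,\qquad \psi(v_i,v_j)^2\le\psi(v_i,v_i)\,\psi(v_j,v_j).\tag{1}$$

The bounds $R$ and $r$ are those of [1]. Nonnegativity and the last inequality are not spelled out there. They make the entries of $\widehat M$ correlations in $[-1,1]$, and they hold for every positive semidefinite kernel.

Let $\mathrm{Dg}_p(M)$, for $p\in\{0,1\}$, be the Vietoris–Rips diagram over $\mathbb Z_2$ for the edge weights $1-M_{ij}$. Write $d_b$ for the bottleneck distance, and put

$$L_1=\log(Nm/\delta),\qquad L_2=\log(Nm^2/\delta).$$

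**Definition 1 (Sample complexity).** Take $\psi(a,b)=ab$. An estimator sees the activations of $N$ models, each on its own $n$ independent inputs, and outputs $N$ diagrams. It *succeeds* if every output is within $\varepsilon$ of the corresponding $\mathrm{Dg}_p(M)$. Let $n_p$ be the least $n$ for which some estimator succeeds with probability at least $1-\delta$, for all models with at most $m$ neurons and all input distributions satisfying (1).

Every law of activations arises from a fixed network whose neurons copy the input coordinates. Access to the weights therefore does not change $n_p$.

All limits are taken along arbitrary sequences with $m\to\infty$ and $\varepsilon\to0$. The parameters $N\ge1$, $\kappa\ge1$ and $\delta\in(0,1/4]$ may vary freely.

## 3 Method: Persistent Ranks, Hidden Bits, Scaffolds

**Persistent ranks.** We use two facts from [15]. The first is stability: $d_b(\mathrm{Dg}_p(M),\mathrm{Dg}_p(M'))\le\max_{ij}|M_{ij}-M'_{ij}|$. For the second, let $K_t$ be the clique complex at time $t$. For $t'\le t$, the number of dots with birth $\le t'$ and death $>t$ equals the rank of $H_p(K_{t'})\to H_p(K_t)$.

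Our lower bounds hide bits in the activations so that such a rank counts them.

**Hidden bits.** Fix $\eta\in(0,1/50)$ and a power of two $s$ that is large in terms of $\eta$. Let

$$J=\left\lfloor\frac{(1-\eta)\log m}{\log(4s)}\right\rfloor .$$

Then $(4s)^J\le m^{1-\eta}$, and eventually $J\log s\ge(1-2\eta)\log m$. A *word* is a sequence $((i_j,\sigma_j))_{j\le J}$ with $i_j\in[s]$ and $\sigma_j=\pm1$.

There are three kinds of neurons: $\lceil m^{1-\eta}\rceil$ *rows*, some *probes*, each carrying a word, and some *auxiliary* neurons. Each row $y$ independently receives a fair bit $b_y=\pm1$. Given $b_y$, it receives independent *blocks* $\theta_{y,1},\dots,\theta_{y,J}\in\mathbb R^s$ from one of two priors. The amplitude $a\sim\varepsilon$ is specified below.

- *Parity prior.* A block is uniform among the vectors in $\{\pm a\}^s$ whose signs have product $b_y$.
- *Spike prior.* A block is $0$ if $b_y=-1$. Otherwise it is $2a$ times a uniform standard basis vector.

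Let $U$ be an $s\times s$ Hadamard matrix. The *signal law* draws a uniform *cell* $(j,l)\in[J]\times[s]$ and then assigns signs to the neurons. A probe takes the value $\sigma_jU_{l,i_j}$. The rows are independent signs with means $(U\theta_{y,j})_l$. The auxiliary neurons are independent fair signs. Since $U^\top U=sI$, the correlation of a probe $x$ with a row $y$ is

$$\theta_y[x]=\frac1J\sum_{j=1}^J\sigma_j\,(\theta_{y,j})_{i_j}.$$

**Scaffolds.** We mix the signal with a small amount of a fixed law that controls the order in which edges appear.

**Definition 2 (Scaffold).** A *scaffold with gap $g>0$* is a law of random signs, on at most $m$ neurons, whose second moments $W$ have the following form for some $\lambda$. On probe–row pairs, $W=\lambda$. Probe–probe pairs are unrestricted. Every other pair is *early* ($W\ge\lambda+2g$), *middle* ($W=\lambda+g$) or *late* ($W\le\lambda-g$). All row–row pairs are late.

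Suppose $g/\varepsilon\to\infty$. Set

$$\omega=10\varepsilon/g,\qquad \bar a=\varepsilon(1+\varepsilon),\qquad a=\bar a/(1-\omega).$$

Draw a sign vector from the scaffold with probability $\omega$, and from the signal law otherwise. Multiply it by $\sqrt R\,\chi$, where $\chi$ is independent, equals $\pm1$ with probability $1/(2\kappa)$ each, and is $0$ otherwise. The resulting activations have mean zero and satisfy (1).

For these laws we shift time so that an edge with correlation $M$ enters at $\omega\lambda-M$. The signal contributes $0$ to pairs containing an auxiliary neuron, and $O(\varepsilon^2)$ to row–row pairs. The entry times are therefore eventually as follows.

| early | middle | probe $x$, row $y$ | late |
|---|---|---|---|
| $\le-20\varepsilon$ | $-10\varepsilon$ | $-(\bar a/a)\,\theta_y[x]\in(-3\varepsilon,3\varepsilon)$ | $\ge9\varepsilon$ |

## 4 Analysis: Matching Upper and Lower Bounds

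### 4.1 A Finite-Sample Guarantee

**Theorem 1.** *Let $m\ge2$, $\varepsilon>0$ and $\delta\in(0,1)$. Consider $N$ models with at most $m$ neurons that satisfy (1). Suppose each is evaluated on at least*

$$\frac{2R}{r}\cdot\frac{(1+5\varepsilon)^2}{\varepsilon^2}\,\log\frac{Nm^2}{\delta}$$

*inputs. Then, with probability at least $1-\delta$, every model satisfies $\max_{ij}|\widehat M_{ij}-M_{ij}|\le\varepsilon$, and hence $d_b(\mathrm{Dg}_p(\widehat M),\mathrm{Dg}_p(M))\le\varepsilon$ for $p=0,1$.*

**Remark.** The prefactor in [1] equals $16R^2\kappa^4$. It changes when $\psi$ is rescaled although the diagrams do not, so we compare at $R=1$. The saving is then a factor $8\kappa^3/(1+5\varepsilon)^2$.

### 4.2 The Exact Sample Complexity

**Theorem 2.** *Suppose that*

$$\log\log m=o(\log(1/\varepsilon)).\tag{2}$$

*Then*

$$n_1=(1+o(1))\,\frac{2R}{r\,\varepsilon^2}\,\log\frac{Nm^2}{\delta}.$$

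**Theorem 3.** *Without assumption (2),*

$$n_0=(1+o(1))\,\frac{R}{2r\,\varepsilon^2}\left(\sqrt{\log\frac{Nm}{\delta}}+\sqrt{\log\frac{Nm^2}{\delta}}\right)^2\qquad\text{and}\qquad n_1\ge(1-o(1))\,n_0.$$

Since $L_2\le2L_1$, Theorem 1 is always within a factor $8/(3+2\sqrt2)+o(1)$ of optimal. This constant is below $1.38$.

Both lower bounds rest on the following construction.

**Proposition 4.** *In each case below there is a scaffold with $g/\varepsilon\to\infty$ such that, eventually and for all parameters in the support of the prior,*

$$\operatorname{rank}\big(H_p(K_{t'})\to H_p(K_t)\big)=1-p+\#\{y:b_y=-1\}$$

*whenever $|t'+15\varepsilon|<2\varepsilon$ and $|t-t_0|<\bar a$.*

*(i) The spike prior, with $t_0=-\bar a$ and either $p=0$ or $p=1$.*

*(ii) The parity prior, with $t_0=0$ and $p=1$, assuming (2).*

## 5 Application: Certifying a Topological Gap

On the event of Theorem 1, all bottleneck distances between the $N$ models are accurate to $2\varepsilon$. An observed gap above $2\varepsilon$ is therefore a true gap. The two features highlighted in [1] are also controlled: average 0D death time to within $\varepsilon$, and maximum 1D persistence to within $2\varepsilon$.

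The gain is largest for sparse activations. For $\{0,1\}$-valued neurons that fire on at least $1\%$ of inputs, $R=1$ and $\kappa=100$. At $\varepsilon=0.02$, Theorem 1 reduces the sample size of [1] by a factor of more than $6\times10^6$.

**Pearson correlation.** Theorems 2 and 3 also hold for Pearson correlation with unknown means, under the assumptions $(v_i-\mathbb Ev_i)^2\le R$ and $\operatorname{Var}v_i\ge r$. The lower bounds apply because our hard laws have mean zero. For the upper bounds, standardize the activations. At these sample sizes, Hoeffding's inequality makes all empirical means $O(\varepsilon)$ with probability $1-\delta/2$. Empirical centring then changes each entry by $O(\varepsilon^2)$. Neither this change nor halving $\delta$ affects the asymptotics.

## 6 Conclusion

The sample complexity of correlation diagrams is linear in $R/r$. We found its leading constant in 0D, and in 1D under (2). The 1D constant outside (2) remains open. Our lower bounds concern worst-case estimation of diagrams, so detecting Trojans in a particular family of trained networks may need fewer inputs.

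## A Supplementary Material: Summary

Section B.1 proves the upper bounds. Section B.2 derives the lower bounds from Proposition 4. Sections B.3 and B.4 prove the two parts of that proposition. In asymptotic arguments, statements are meant for all sufficiently late terms of the sequence, with $\eta$ and $s$ fixed.

## B Theorems and Proofs

### B.1 Proof: The Upper Bounds

We use Bernstein's inequality [16] in the following form. An average of $n$ i.i.d. centred variables, bounded by $b$ in absolute value and with variance at most $\sigma^2$, exceeds $\sqrt{2\sigma^2L/n}+bL/(3n)$ with probability at most $e^{-L}$.

**Lemma 5.** *Fix a model. Let $0<L'\le L$, $u=\sqrt{2\kappa L/n}\le1/5$ and $u'=\sqrt{2\kappa L'/n}$. There is an event $E$, not depending on $L'$, with $\Pr(E)\ge1-2me^{-2L}$, such that for each pair $i,j$ and each choice of sign,*

$$\Pr\big(E\text{ and }\pm(\widehat M_{ij}-M_{ij})>u'+5u^2\big)\le e^{-L'}.$$

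**Proof.** Put

$$A_i=\frac{\psi(v_i,v_i)}{\mathbb E\psi(v_i,v_i)},\qquad C=\frac{\psi(v_i,v_j)}{\sqrt{\mathbb E\psi(v_i,v_i)\,\mathbb E\psi(v_j,v_j)}},\qquad S=\frac{A_i+A_j}2,$$

and $\rho=\mathbb EC=M_{ij}$. By (1), $|C|\le S\le\kappa$ and $\mathbb ES=1$. The variable $\phi=C-\rho S$ is centred and bounded by $2\kappa$. With the convention $0/0=0$,

$$\mathbb E\phi^2\le\kappa\,\mathbb E[\phi^2/S]=\kappa\big(\mathbb E[C^2/S]-\rho^2\big)\le\kappa.$$

Write bars for sample averages. Each of the inequalities $\pm\bar\phi\le u'+u'^2/3$ thus fails with probability at most $e^{-L'}$.

Let $E$ be the event that $|\bar A_i-1|\le1.5u$ for all $i$. Both $|A_i-1|$ and $\operatorname{Var}A_i$ are at most $\kappa$, and $\sqrt2u+u^2/3\le1.5u$. Hence $\Pr(E)\ge1-2me^{-2L}$.

We have the identity

$$\widehat M_{ij}-\rho=\frac{\bar\phi+\rho D}{\sqrt{\bar A_i\bar A_j}},\qquad D=\frac{(\bar A_i-\bar A_j)^2}{2\big(\sqrt{\bar A_i}+\sqrt{\bar A_j}\big)^2}.$$

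On $E$, $D\le9u^2/(8\cdot0.7)\le5u^2/3$. If also $\pm\bar\phi\le u'+u'^2/3$, then

$$\pm(\widehat M_{ij}-\rho)\le\frac{u'+2u^2}{1-1.5u}\le u'+\frac{3.5u^2}{0.7}=u'+5u^2.\qquad\square$$

**Proof of Theorem 1.** Take $L=L'=L_2\ge\log4$. Then $u\le\varepsilon/(1+5\varepsilon)$, so $u\le1/5$ and $u+5u^2\le\varepsilon$. The total failure probability is at most

$$N\big(m(m-1)e^{-L}+2me^{-2L}\big)\le Nm^2e^{-L}=\delta.$$

Stability gives the claim about diagrams. $\square$

This also proves the upper bound in Theorem 2.

**Upper bound in Theorem 3.** Take $L=L_2+\log3$ and $L'=L_1+\log3$. In each model, fix a minimum spanning tree for the true weights $1-M_{ij}$. By Lemma 5 and a union bound, the following hold in all models with probability at least $1-\delta$:

- $\widehat M_{ij}\le M_{ij}+u+5u^2$ for all pairs;
- $\widehat M_{ij}\ge M_{ij}-u'-5u^2$ for all tree edges.

The finite 0D dots are $(0,d_l)$, where $d_l$ is the first time at which there are at most $l$ components. At every time, the tree edges already present span the components of the true complex. Therefore

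$$d_l-u-5u^2\le\hat d_l\le d_l+u'+5u^2.$$

Output the dot $(0,\infty)$ and the dots $(0,\hat d_l+(u-u')/2)$. The error is at most $(u+u')/2+5u^2$. This is at most $\varepsilon$ for some $n=(1+o(1))\kappa(\sqrt{L_1}+\sqrt{L_2})^2/(2\varepsilon^2)$. $\square$

### B.2 Proof: The Lower Bounds

Put $\Lambda=2L_2$ for the parity prior and $\Lambda=\frac12(\sqrt{L_1}+\sqrt{L_2})^2$ for the spike prior. In both cases $\Lambda\ge2.9\log m\ge2.9J\log s$.

The *overlap* of two laws on a finite set is $\sum\min(P_+,P_-)$, which is one minus their total variation distance. Extra observations cannot increase it. The overlap of two product laws is at least the product of the overlaps.

**Lemma 6.** *Observe a row $\nu$ times in each of the $s$ cells of one block. Suppose $z^2:=s\nu a^2\ge2.5\log s$, and put $w=(1+\eta)z^2/\Lambda$. Then the laws $P_\pm$ of these observations given $b_y=\pm1$ have overlap at least*

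$$\min\big(se^{-L_2w},\,e^{-L_1w}\big).$$

**Proof.** Let $P_\vartheta$ be the law of the observations when the block equals $\vartheta\in[-2a,2a]^s$. All means lie in $[-2sa,2sa]$. Put $\gamma=(1-4s^2a^2)^{-1}$, which tends to $1$.

Consider the log-likelihood ratio of a sign with mean $\mu'$ against a sign with mean $\mu$. Under $\mu'$ its expectation is

$$\int_\mu^{\mu'}\frac{\mu'-t}{1-t^2}\,dt\le\frac{\gamma(\mu'-\mu)^2}2.$$

Its variance is at most $(\operatorname{artanh}\mu'-\operatorname{artanh}\mu)^2\le\gamma^2(\mu'-\mu)^2$. Summed over the observations, the squared differences of means give $\Delta^2:=s\nu\|\vartheta-\vartheta'\|_2^2$.

By Chebyshev's inequality, $\log(P_{\vartheta'}/P_\vartheta)\le\gamma(\Delta^2/2+3\Delta)$ with $P_{\vartheta'}$-probability at least $8/9$. If $\Delta\ge z/2$ and $s$ is large in terms of $\eta$, this gives

$$P_\vartheta\ge2e^{-(1+\eta)\Delta^2/2}P_{\vartheta'}\quad\text{on a set of }P_{\vartheta'}\text{-probability at least }8/9.\tag{3}$$

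Let $T_i$ be the average of the $s\nu$ observations, each multiplied by the entry $U_{l,i}$ of its cell. Under $P_{\vartheta'}$ it has mean $\vartheta'_i$. Put $\tau=3a/z$, and define

$$E(\vartheta',i)=\big\{|T_i-\vartheta'_i|<\tau,\ \text{and}\ |T_{i'}-\vartheta'_{i'}|<a-\tau\text{ for all }i'\ne i\big\}.$$

By the inequalities of Chebyshev and Hoeffding, this event has $P_{\vartheta'}$-probability at least $1-\frac19-2se^{-(z-3)^2/2}\ge\frac79$ for large $s$. After intersecting it with two sets of the form (3), probability at least $1/2$ remains.

*Parity prior.* Let $\vartheta'$ range over the $s2^{s-1}$ edge midpoints of the cube $\{\pm a\}^s$, and let $i$ be the zero coordinate of $\vartheta'$. On $E(\vartheta',i)$, the index $i$ is the only one with $|T_i|<\tau$, and the other $T_{i'}$ have the signs of $\vartheta'$. So these events are disjoint.

The two endpoints of an edge have opposite parity. Each has conditional prior mass $2^{1-s}$ and $\Delta=z$. Summing (3) over the events gives overlap at least $se^{-(1+\eta)z^2/2}=se^{-L_2w}$.

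*Spike prior.* Let $\beta=2\sqrt{L_2}/(\sqrt{L_1}+\sqrt{L_2})\in[1,1.2]$. For each $i$, let $\vartheta'$ be $\beta a$ times the $i$th basis vector. On $E(\vartheta',i)$, the statistic $T_i$ is the strict maximum, so these $s$ events are disjoint.

The zero block has conditional prior mass $1$ and $\Delta=\beta z$. The $i$th spike has mass $1/s$ and $\Delta=(2-\beta)z$. Since $\beta^2/2=L_2/\Lambda$ and $(2-\beta)^2/2=L_1/\Lambda$, summing (3) gives overlap at least $s\min(e^{-L_2w},s^{-1}e^{-L_1w})$. $\square$

**Lower bounds in Theorems 2 and 3.** Fix a case of Proposition 4, and draw the parameters of the $N$ models independently. We show that every estimator fails with probability greater than $\delta$ if

$$n\le(1-6\eta)\kappa\Lambda/\varepsilon^2.$$

*Step 1: a successful estimator counts the bits.* Take a diagram within $\varepsilon$ of the truth, and count its dots with birth $\le-15\varepsilon$ and death $>t_0$. Choose a matching that moves dots by at most some $\varepsilon'\in(\varepsilon,\bar a)$. The count lies between the true ranks at

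$$(t',t)=(-15\varepsilon-\varepsilon',\,t_0+\varepsilon')\quad\text{and}\quad(t',t)=(-15\varepsilon+\varepsilon',\,t_0-\varepsilon'),$$

because neither quadrant meets the diagonal. By Proposition 4, both ranks equal $1-p+\#\{y:b_y=-1\}$. A successful estimator therefore determines the product of all bits in all models.

*Step 2: most models have rows with large overlap.* For each sample, reveal $\chi$, the mixture component and, for signal samples, the cell. Conditionally on this information, the rows are independent experiments. Only their signal observations with $\chi\ne0$ depend on the parameters.

In one model, the number of such observations in a cell is binomial with mean at most

$$\nu_0=\left\lceil\frac{(1-6\eta)\Lambda}{Js\varepsilon^2}\right\rceil.$$

We have $\nu_0\to\infty$ and $s\nu_0a^2\ge2.5\log s$. Let $\nu_j$ be the maximum of $\nu_0$ and the $s$ counts in block $j$. Supply extra observations so that each cell of this block has exactly $\nu_j$. Let $w_0,w_1,\dots,w_J$ be the values of $w$ in Lemma 6 for $\nu_0,\nu_1,\dots,\nu_J$.

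Then $Jw_0\to(1+\eta)(1-6\eta)<1-5\eta$. Each count has variance at most $\nu_0$, so $\mathbb E(\nu_j-\nu_0)\le s\sqrt{\nu_0}$. It follows that

$$\mathbb E\sum_j(w_j-w_0)\le Jw_0\,s/\sqrt{\nu_0}\to0.$$

Call a model *good* if $\sum_j(w_j-w_0)\le\eta/2$. By two applications of Markov's inequality, at least half of the models are good with probability $1-o(1)$.

The blocks of a row are independent given its bit. So in a good model, Lemma 6 shows that the overlap $\alpha_y$ of a whole row satisfies

$$
\begin{aligned}
-\log\alpha_y&\le\max(L_2Jw_0-J\log s,\ L_1Jw_0)+\eta L_2/2\\
&\le\max\big((1-5\eta)L_2-(1-2\eta)\log m,\ (1-5\eta)L_1\big)+\eta L_1\\
&\le(1-2\eta)L_1.
\end{aligned}
$$

Here we used $L_2=L_1+\log m$ and $\log m\le L_1$.

*Step 3: the product of the bits is hard to guess.* If at least half of the models are good, then, summing over all rows of all models,

$$\sum_y\alpha_y\ge\tfrac12Nm^{1-\eta}e^{-(1-2\eta)L_1}\ge\tfrac12\delta m^\eta\ge8\delta.$$

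For one row, $\mathbb E\,|\mathbb E[b_y\mid\text{data}]|=1-\alpha_y$. By independence, every guess of the product of the bits errs with probability at least

$$\tfrac12\Big(1-\prod_y(1-\alpha_y)\Big)\ge\tfrac12(1-e^{-8\delta})\ge1.7\,\delta.$$

The last step uses concavity and $\delta\le1/4$. Thus the failure probability, averaged over the prior, is at least $(1-o(1))\,1.7\delta>\delta$. Letting $\eta\to0$ proves all the lower bounds. $\square$

### B.3 Proof: Scaffolds for the Spike Prior

A *basic array* on pairs of distinct neurons $\xi,\xi'$ has the form

$$\mu(\xi)\,\mu(\xi')\,\mathbf 1[\pi(\xi)=\pi(\xi')],$$

where $\mu$ takes values in $[-1,1]$ and $\pi$ is any labelling. Such an array gives the second moments of some random signs. To see this, draw one fair sign per label, and multiply it at each $\xi$ by an independent sign of mean $\mu(\xi)$. By taking mixtures, the same holds for any nonnegative combination of basic arrays divided by its total weight.

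Take one probe for each word, and three auxiliary neurons $c',v_+,v_-$. Add the following basic arrays, all with constant labelling.

| weight | $\mu$(row) | $\mu$(probe) | $\mu(c')$ | $\mu(v_\pm)$ |
|---|---|---|---|---|
| $1$ | $1/4$ | $1/2$ | $0$ | $1$ |
| $1$ | $0$ | $1$ | $1$ | $1$ |
| $2$ | $0$ | $0$ | $0$ | $\pm1$ |

The sum is $1/8$ on probe–row pairs. It is at most $1/16$ on row–row pairs, on row–$c'$ pairs and on $v_+v_-$. It is at least $1/4$ elsewhere. Dividing by $4$ gives a scaffold with gap $1/64$.

For $p=0$, delete $v_\pm$. At time $t'$, the probes and $c'$ form one component and the rows are isolated. A row with $b_y=1$ has a probe with $\theta_y[x]=2a$, so it joins that component at time $-2\bar a$. A row with $b_y=-1$ stays isolated until time $0$. This gives the stated rank.

For $p=1$, keep $v_\pm$. The inclusion $K_{t'}\subseteq K_t$ is then the suspension of the previous one. Its rank on $H_1$ is the previous rank on reduced $H_0$. This proves Proposition 4(i). $\square$

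### B.4 Proof: A Scaffold for the Parity Prior

We first build a circuit that reads $b_y$ from the numbers $\theta_y[x]$. We then simulate this circuit for all rows in a single clique complex. Finally, we realize a suitable version of that complex by correlations.

**Step 1: the circuit.** The *ladder* has nodes $(i,\tau)$ for $0\le i\le s$ and $\tau=\pm1$. Its terminals are $(0,1)$ and $(s,1)$. For every $i\in[s]$ and $\tau,\sigma=\pm1$, a *switch* labelled $(i,\sigma)$ joins $(i-1,\tau)$ to $(i,\tau\sigma)$.

Given $\vartheta\in\{\pm a\}^s$, the switches with $\sigma\vartheta_i>0$ form two disjoint paths. They connect the terminals exactly when the signs of $\vartheta$ have product $1$.

The circuit of depth $1$ is the ladder. To obtain depth $j$, replace each switch of the ladder by a copy of the circuit of depth $j-1$, and prefix the label of the replaced switch to all labels in that copy. At depth $J$ there are $(4s)^J\le m^{1-\eta}$ switches and at most twice as many nodes.

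Call the terminals $v_+$ and $v_-$. For each switch $e$, create a probe $x_e$ carrying its word. Name the two ends of $e$ its tail and head; paths may use either direction. Then:

- **(C+)** If $b_y=1$, some path between the terminals has $\theta_y[x_e]=a$ on every switch.
- **(C−)** If $b_y=-1$, every path between the terminals has a switch with $\theta_y[x_e]=-a$.

Both statements follow by induction on the depth. For (C+), follow the outer switches with $\sigma\vartheta_i=a$, and use the inductive path in each copy. For (C−), a simple path crosses copies from terminal to terminal, so it induces a path in the outer ladder. That path uses a switch with $\sigma\vartheta_i=-a$, and we apply induction inside the corresponding copy.

**Step 2: one graph for all rows.** Let $B=\lceil\log m\rceil$ and $d=\lfloor(1-\eta/2)\log m/\log B\rfloor$. Then $B^d=m^{1-\eta/2-o(1)}$ and $2^ddB^2=m^{o(1)}$.

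Identify the switches with distinct vectors $e\in[B]^d$. Identify the rows with distinct vectors $y\in[B]^d$ of a common squared norm $\varrho$. This is possible because some sphere contains at least $B^d/(dB^2)$ points of the box.

We use two kinds of indices:

- $P=(e,\ell)$, where $e$ is a switch and $\ell\in[dB^2]$;
- $Q=(e',\ell')\in[2B]^d\times[dB^2]$.

The vertices of the graph $G$ are the rows, the probes, the nodes of the circuit, two hubs $c$ and $c'$, and

$$f_P,\ f'_P,\ h_P,\ h'_P,\ o_P\quad\text{for every }P,\qquad\qquad w_Q,\ w'_Q,\ u_Q\quad\text{for every }Q.$$

There are at most $m^{1-\eta/2+o(1)}$ vertices.

The edges follow a *template* made of three cones:

- the cone from $y$ over the path $v,f,w,h,x,h',w',f',v'$;
- the cone from $c$ over the path $v,f,w,u,w',f',v'$;
- the cone from $o$ over the hexagon $w,h,x,h',w',u$.

Here $v,v'$ stand for nodes and $x$ for a probe. The sum of the template's triangles has as its boundary the 4-cycle $y,v,c,v'$.

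Two vertices of $G$ are adjacent if their letters are adjacent in the template and their indices are *compatible*, according to these rules.

1. Two indices $P$, or two indices $Q$, must be equal.
2. A probe $x_e$ is compatible with $P$ when $e$ is the switch of $P$.
3. A node is compatible with $f_P$ when it is the tail of the switch of $P$, and with $f'_P$ when it is the head.
4. The pair $y,P$ requires $\langle e,y\rangle=\ell$. The pair $y,Q$ requires $\langle e'-y,y\rangle=\ell'$. The pair $P,Q$ requires $\ell=\ell'$ and $\|e'-e\|^2=\varrho$.
5. Row–node pairs, row–probe pairs and pairs containing $c$ are always compatible.

In addition, the probes and $c'$ form a clique.

If $y,P,Q$ are pairwise compatible, then $\langle e'-e,y\rangle=\varrho=\|e'-e\|^2=\|y\|^2$. Hence

$$P=(e,\langle e,y\rangle),\qquad Q=(e+y,\langle e,y\rangle).\tag{4}$$

In particular, any two of the three determine the third. Conversely, (4) is a compatible triple for every row $y$ and switch $e$. It gives a copy $\mathcal T(y,e)$ of the template in $G$.

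For $|t|<\bar a$, let $G_t$ be $G$ with only those probe–row edges that have entered by time $t$. Let $\Gamma_y$ be the 4-cycle $y,v_+,c,v_-$.

**Lemma 7.** *If $b_y=1$, then $\Gamma_y$ bounds a sum of templates $\mathcal T(y,e)$ contained in $G_t$. If $b_y=-1$, then the clique complex of $G_t$ has a 1-cocycle equal to $1$ on $\Gamma_y$ and to $0$ on every other $\Gamma_{y'}$.*

**Proof.** If $b_y=1$, sum the templates along the path in (C+). Their probe–row edges enter at time $-\bar a<t$.

Let $b_y=-1$. Let $S$ be the set of nodes reachable from $v_+$ through switches $e$ with $yx_e\in G_t$. By (C−), $v_-\notin S$. Define an edge set $\phi$ that contains $yv$ for every node $v\in S$, together with the following edges of each $\mathcal T(y,e)$:

- $yf,\ yw,\ wh,\ wo,\ uo,\ w'o,\ w'h',\ yw',\ yf'$, if both ends of $e$ lie in $S$;
- $yf,\ yw,\ yh$, if only the tail does;
- $yf',\ yw',\ yh'$, if only the head does.

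Different templates of $y$ share only $y$, $c$ and nodes, so these choices do not interfere. The values of $\phi$ on the cycles $\Gamma_{y'}$ are as claimed. It remains to show that every triangle of $G_t$ has an even number of edges in $\phi$.

First consider the triangles of $\mathcal T(y,e)$. If both ends of $e$ lie in $S$, then $\phi$ restricts to the set of edges leaving $\{y,h,x,h',o\}$, which meets every triangle evenly. If only the tail does, the one odd triangle is $yhx$. It is absent from $G_t$, since $yx_e\notin G_t$ by the definition of $S$. The case of the head is symmetric. If neither end lies in $S$, the template has no edge in $\phi$.

Next we check that every triangle of $G$ through an edge of $\phi$ belongs to a template of $y$. Up to the symmetry that exchanges primed and unprimed letters, the possible third vertices are:

| edge | $yv$ | $yf$ | $yw$ | $yh$ | $wh$ | $wo$ | $uo$ |
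|---|---|---|---|---|---|---|---|
| third letter | $f,f'$ | $v,w$ | $f,h$ | $w,x$ | $y,o$ | $h,u$ | $w,w'$ |

In the first column, the third vertex has index $(e,\langle e,y\rangle)$ for a switch $e$ at $v$, so the triangle lies in $\mathcal T(y,e)$. In each other column, the edge lies in some $\mathcal T(y,e)$. For each listed letter, rules 1–3 or equation (4) allow at most one third vertex, and that template supplies it. $\square$

**Step 3: realization by correlations.** Give the vertices of $G$ fifteen colours: row, probe, $c$, $c'$, $v_+$, $v_-$, non-terminal node, and the eight indexed letters. Call an edge *special* if it joins $v_\pm$ to a row or to $c$, or joins $c'$ to a probe.

*Encoding the edges.* There is a nonnegative combination $\Phi$ of basic arrays, of total weight at most some $C$ with $3\le C\le(\log m)^{O(1)}$, such that on pairs of different colours

$$\Phi=\begin{cases}1&\text{on special edges},\\-1&\text{on probe–row pairs},\\0&\text{on the other edges of }G,\end{cases}\qquad\qquad\Phi\le-2\ \text{ on non-edges}.$$

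To build it, treat each pair of colours separately, with $\mu=0$ on all other colours. Constants of either sign are multiples of basic arrays. For rules 1–3, use $2\cdot\mathbf 1[\text{labels agree}]-2$, where the labels are the relevant indices, switches or nodes. For rule 4, use $-2$ times the sum of the squared residuals of its integer equations. This expands into $d^{O(1)}$ monomials of size $(dB)^{O(1)}$. Each monomial is a function of one vertex times a function of the other, so it is a multiple of a basic array.

On pairs of the same colour we know only that $|\Phi|\le C$. We make these pairs late by using Reed–Solomon codes, as in [13].

*Copies and links.* Choose a prime $q\in[\varepsilon^{-1/2},2\varepsilon^{-1/2}]$. Put $k=\lceil3\log m/\log q\rceil$ and $D=15k$. By (2), $D\le q$ and $D^D=m^{o(1)}$.

Let $\mathcal U$ be the space of polynomials of degree less than $k$ over $\mathbb F_q$. Of the $q^D$ monic polynomials of degree $D$, exactly $\binom qD\ge(q/D)^D$ have $D$ distinct roots in $\mathbb F_q$. So for some monic $F$ of degree $D$, at least a fraction $D^{-D}$ of the coset $F+\mathcal U$ has this property.

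Replace each vertex of $G$ by $Z=\lceil8D^{6D}\log m\rceil=m^{o(1)}$ copies. There are at most $m$ copies in total. They inherit their colours and the data $\mu,\pi$ that define $\Phi$.

Order the colours. Each copy of colour $\tau$ draws an independent uniform polynomial for every other colour $\tau'$. It draws from $\mathcal U$ if $\tau<\tau'$, and from $F+\mathcal U$ otherwise. Two copies of different colours are *linked* if the polynomials they drew for each other's colour agree at $D$ points, which is the largest possible number.

With probability $1-o(1)$, both of the following hold.

- **(a)** No two copies of the same colour draw the same polynomial for the same other colour.
- **(b)** Take any vertex of $G$ and at most six copies, with all their colours distinct from each other and from that of the vertex. Then some copy of the vertex is linked to all of them.

Indeed, (a) fails with probability at most $14m^2q^{-k}\le14/m$. For (b), condition on the polynomials of the given copies. The copies of the vertex then succeed independently, each with probability at least $D^{-6D}$. A union bound gives failure probability at most $m(m+1)^6m^{-8}$. Fix an outcome satisfying (a) and (b).

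*The scaffold.* For every pair of colours other than probe–row, and every point of $\mathbb F_q$, take the following basic array. It has $\mu=1$ on those two colours and $\mu=0$ elsewhere. It labels each copy by the value of the relevant polynomial at that point.

To the sum of these arrays, add $D^2$ times the basic array with constant labelling, $\mu=1$ on probes, $\mu=1/D$ on rows and $\mu=0$ elsewhere. Call the result $A$. Then:

- $A=D$ on probe–row pairs and on linked pairs;
- $A\le D-1$ on the other pairs of different colours;
- $A\le14(k-1)+1\le D-2$ on pairs of the same colour other than probes, by (a).

Put $W=A+\Phi/C$ and $\lambda=D-1/C$. Probe–row pairs have $W=\lambda$. Linked pairs over special edges have $W=\lambda+2/C$. Linked pairs over the remaining edges of $G$ have $W=\lambda+1/C$. Since $C\ge3$, every other pair that is not probe–probe has $W\le\lambda-1/C$.

The total weight of $W$ is at most $105q+D^2+1$. Dividing by it gives a scaffold whose gap, by (2), is at least $\varepsilon^{1/2+o(1)}$. In particular $g/\varepsilon\to\infty$.

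Finally, keep only one copy of each hub, terminal, row and probe. Choose $c$ and $c'$ arbitrarily. Using (b), choose $v_\pm$ linked to $c$, each row linked to both $v_\pm$, and each probe linked to $c'$. Keep all copies of the remaining vertices. All neurons other than rows and probes are auxiliary.

**Step 4: the rank.** At time $t'$, the complex is the disjoint union of three parts:

- the complete bipartite graph between $\{v_+,v_-\}$ and the rows together with $c$;
- a cone with apex $c'$ over the probes;
- isolated vertices.

Thus the cycles $\Gamma_y$ form a basis of $H_1(K_{t'})$.

Let $|t|<\bar a$. Sending each copy to its original vertex is a simplicial map from $K_t$ to the clique complex of $G_t$. The cocycles of Lemma 7 pull back along this map. So the cycles $\Gamma_y$ with $b_y=-1$ are linearly independent in $H_1(K_t)$.

If $b_y=1$, we lift the bounding chain of Lemma 7. By (b), choose for each non-terminal node a copy linked to $y$ and $c$. In each template, then choose copies of

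$$f,\ f',\ w,\ w',\ u,\ h,\ h',\ o$$

in this order, each linked to its template neighbours chosen so far. These neighbours have distinct colours and number at most six, so (b) applies. All edges of the lifted templates are present at time $t$, and consecutive templates use the same copy of their common node. Hence $\Gamma_y$ bounds in $K_t$.

The rank of $H_1(K_{t'})\to H_1(K_t)$ is therefore $\#\{y:b_y=-1\}$. This proves Proposition 4(ii) and completes the proof of Theorem 2. $\square$
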